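# Precedence-Constrained Min Sum Set Cover on Out-Trees: Exact Thresholds under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

McClintock, Mestre and Wirth approximate Precedence-Constrained Min Sum Set Cover (PCMSSC) within factor $4H$ when the precedence graph is a forest of out-trees of height $H$. The factor $H$ comes from a maximum-density sub-problem, and the factor $4$ from the reduction to it. Assuming the Satisfiability Hypothesis, we determine how far both factors can be lowered when the exponent of the running time may grow as a fixed positive power of $H$.

Let $q_0=1$ and $q_{i+1}=1-e^{-q_i}$. Fix $\theta>0$ and put $h=\lceil 1/\theta\rceil-1$. For every $\varepsilon>0$, we approximate PCMSSC on such forests within $4/q_h+\varepsilon$ in time $N^{O(H^\theta)}$, where $N$ is the input size. Under the hypothesis, no deterministic algorithm achieves $4/q_h-\varepsilon$ in that time. The corresponding threshold for the density problem is $1/q_h$, so the factor $4$ is necessary for every $\theta$.

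In particular, every fixed height admits a polynomial-time $(4+\varepsilon)$-approximation. For unrestricted height, we give a polynomial-time $O(\log H)$-approximation.

**Keywords and phrases** min sum set cover, precedence constraints, out-trees, time–approximation trade-offs

## 1 Introduction

McClintock, Mestre and Wirth [17] introduced PCMSSC and studied general precedence graphs, in-trees and out-trees. Their guarantee for out-trees grows linearly with the height. We show that the height can be moved out of the approximation ratio and into the exponent of the running time, and we prove conditional lower bounds that match the resulting trade-off.

**Problem definition.** An instance has an indexed family $\mathcal F$ of $m$ sets, whose union $U$ has $n$ items, and an acyclic precedence relation $\prec$ on $\mathcal F$. Sets may be repeated or empty. A solution orders $\mathcal F$ consistently with $\prec$. Item $u$ pays the position $\tau(u)$ of the first set that contains it, and we minimize $\sum_u\tau(u)$. We write $N=m+n$.

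Throughout, the graph of $\prec$ is an *out-forest*: each set has at most one parent. Let $\mathcal P[S]$ consist of $S$ and its ancestors. The *height* is $H=\max_S|\mathcal P[S]|$. A sub-family is *closed* if it contains $\mathcal P[S]$ for each of its members $S$.

### 1.1 Application

In the software-testing model of [17], sets are tests and items are faults. An out-forest describes a suite in which each test continues from the state left by at most one other test. Such a suite may be very large while its dependency chains are short, which makes $H$ a natural parameter.

### 1.2 Theoretical context

The case $H=1$ is Min Sum Set Cover. Feige, Lovász and Tetali [9] give a $4$-approximation for it and prove that factor $4-\varepsilon$ is NP-hard.

**Key sub-problem definition.** For a sub-family $\mathcal A$ and a set $R$ of items, let $\mathrm{cov}(\mathcal A,R)$ be the set of items of $R$ that lie in some member of $\mathcal A$. Max-Density Precedence-Closed Subfamily (MDPCS) asks for a non-empty closed $\mathcal A$ that maximizes the *density* $|\mathrm{cov}(\mathcal A,R)|/|\mathcal A|$. We denote the maximum by $\delta_{\mathrm{OPT}}$ and assume it is positive.

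McClintock et al. show that an $\alpha$-approximation for MDPCS gives a $4\alpha$-approximation for PCMSSC, and they obtain $\alpha=H$ on out-forests. Szyfelbein and Dereniowski [21] recently gave bicriteria $O(\log n)$-approximations on out-forests, and polylogarithmic hardness for a partial-coverage variant. Two questions remain. How must the ratio depend on $H$? And is the factor $4$ still needed when the density problem is itself hard to approximate?

### 1.3 Our results

Define
$$q_0=1,\qquad q_{i+1}=1-e^{-q_i}.$$
This sequence decreases to zero. The *threshold* of a problem for a given time bound is the infimum of the ratios that deterministic algorithms attain within that bound.

The Satisfiability Hypothesis (Conjecture 7) says that 3-SAT with $s$ clauses cannot be solved in time $2^{O(s^{1-\kappa})}$ for any fixed $\kappa>0$. Assume it, fix $\theta>0$, and let $h=\lceil1/\theta\rceil-1$. Our main result is that, on out-forests, **the threshold for time $N^{O(H^\theta)}$ is exactly $1/q_h$ for MDPCS and exactly $4/q_h$ for PCMSSC.**

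| Time $N^{O(H^\theta)}$ | $h$ | MDPCS | PCMSSC |
|---|---|---|---|
| $\theta\ge1$ | 0 | $1$ | $4$ |
| $1/2\le\theta<1$ | 1 | $\approx1.582$ | $\approx6.328$ |
| $1/3\le\theta<1/2$ | 2 | $\approx2.134$ | $\approx8.537$ |
| $1/4\le\theta<1/3$ | 3 | $\approx2.673$ | $\approx10.693$ |

The upper bounds are unconditional (Theorem 4). The lower bounds for $h\ge1$ are Theorem 8, and they survive an extra factor $2^{\mathrm{poly}(H)}$ in the running time. The lower bound $4$ in the first row is that of [9].

More time therefore helps only in jumps. For example, every ratio strictly between $4$ and $4e/(e-1)$ is attainable in time $N^{O(H)}$, while under the hypothesis none is attainable in time $N^{O(H^{0.99})}$. The two thresholds always differ by exactly $4$. So the factor $4\alpha$ of [17] is optimal for an unbounded sequence of values of $\alpha$.

We also improve the polynomial-time ratio from $4H$ to $O(\log H)$ (Theorem 5). We do not prove a matching lower bound for that result, and we do not decide whether the thresholds above are themselves attained.

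## 2 Reduction to short walks

We use the following result as a black box.

▶ **Lemma 1** ([17, Lemma 1]). *At most $n$ calls to an $\alpha$-approximation for* MDPCS, *with polynomial extra work, give a $4\alpha$-approximation for* PCMSSC. *Each call is on the input family with a closed sub-family removed.*

Removing a closed sub-family from an out-forest leaves an out-forest of no greater height. It therefore suffices to give algorithms for MDPCS and lower bounds for PCMSSC.

Add a symbol $\bot$ that contains no items and has $\mathcal P[\bot]=\varnothing$. Define
$$d(S,S')=|\mathcal P[S']\setminus\mathcal P[S]|.$$
Then $d(S,S)=0$, and $d$ obeys the triangle inequality. A *walk with $z$ steps* is an arbitrary sequence $S_0,\dots,S_z$ of sets or copies of $\bot$. Its *length* is $\sum_j d(S_{j-1},S_j)$, and it *collects* the items in $S_1\cup\dots\cup S_z$. Its *closure* $\bigcup_j\mathcal P[S_j]$ is a closed sub-family. If $S_0=\bot$, the cardinality of the closure is at most the length of the walk.

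Because every set costs one unit, a walk with $O(H)$ steps is already nearly optimal.

▶ **Lemma 2.** *For every integer $z\ge1$, there is a walk with $z$ steps from $\bot$ to a set, of some length $\lambda$ with $1\le\lambda\le z+H-1$, that collects at least $\lambda\,\delta_{\mathrm{OPT}}/(1+H/z)$ items of $R$.*

**Proof.** List an optimal sub-family as $S_1,\dots,S_M$ in depth-first preorder. Then $S_1$ is a root. The parent of $S_{j+1}$, if there is one, lies in $\mathcal P[S_j]$, so $d(S_j,S_{j+1})=1$.

Cut the list into $\lceil M/z\rceil$ runs of at most $z$ sets. Turn each run into a walk with $z$ steps by putting $\bot$ in front and repeating the last set as needed. The length of the first walk equals the number of sets in its run. The length of each other walk exceeds that number by at most $H-1$. The lengths thus sum to at most $M(1+H/z)$. Together the walks collect $M\delta_{\mathrm{OPT}}$ items of $R$, so one of them has the required ratio. ◀

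## 3 Algorithms for Max-Density Precedence-Closed Subfamily

### 3.1 Recursive continuous greedy

Following Chekuri and Pál [6], we guess intermediate points that cut a walk into $t$ pieces. Their recursion solves each piece once. We solve each piece $T$ times, with gradually decreasing item weights. This is a discrete form of the continuous greedy method of Calinescu, Chekuri, Pál and Vondrák [3].

Fix integers $t,T\ge2$. Algorithm 1 receives endpoints $S,S'$, an integer budget $\lambda\ge d(S,S')$, and non-negative item weights $w$. It returns a walk from $S$ to $S'$ with $t^i$ steps and length at most $\lambda$. Call such walks *admissible*.

A *split* consists of points $S=S_0,S_1,\dots,S_t=S'$ and integers $\lambda_j\ge d(S_{j-1},S_j)$ with $\sum_j\lambda_j\le\lambda$. We write $w(Q)$ for the total weight of the items collected by a walk $Q$.

**Algorithm 1** Walk.

```
 1: function Walk(i, S, S', λ, w)
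 2:    if i = 1 then return the heaviest admissible walk, by enumeration
 3:    for each split do
 4:       y ← w;  L_1, ..., L_t ← empty lists
 5:       repeat T times
 6:          for j = 1 to t do
 7:             Q ← Walk(i-1, S_{j-1}, S_j, λ_j, y);  append Q to L_j
 8:             multiply y(u) by 1 - 1/T for each item u collected by Q
 9:       choose one walk from each list so that their concatenation has
          at least the average w-weight over all such choices
10:    return the concatenation of largest w-weight
```

Line 9 takes polynomial time by the method of conditional expectations. Put $\alpha_1=1$ and $\alpha_{i+1}=1-(1+\alpha_i/T)^{-T}$.

▶ **Lemma 3.** *Algorithm 1 returns a walk of weight at least $\alpha_i\,w(O)$, for every admissible walk $O$.*

**Proof.** The case $i=1$ is immediate. For $i\ge2$, cut $O$ into pieces $O_1,\dots,O_t$ with $t^{i-1}$ steps each. Consider the split given by their endpoints and lengths, and let $\Phi=\sum_u(w(u)-y(u))$.

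Consider one of the $T$ rounds. Let $\Phi^-$ be the value of $\Phi$ at its start, and let $\Phi^+$ and $y^+$ be the values at its end. Weights only decrease. So, by induction, the update after the call for piece $j$ raises $\Phi$ by at least $\alpha_{i-1}y^+(O_j)/T$. Also,
$$\sum_j y^+(O_j)\ \ge\ y^+(O)\ \ge\ w(O)-\Phi^+.$$
Hence $w(O)-\Phi^-\ge(1+\alpha_{i-1}/T)\,(w(O)-\Phi^+)$. After $T$ rounds, $\Phi\ge\alpha_i\,w(O)$.

Now choose independently a uniform entry from each list. If $r_j$ entries of $L_j$ collect item $u$, then $u$ is missed with probability
$$\prod_j(1-r_j/T)\ \le\ (1-1/T)^{\sum_j r_j}.$$
The right-hand side is the factor by which the weight of $u$ has been multiplied. The average in line 9 is therefore at least $\Phi$. ◀

▶ **Theorem 4.** *Fix an integer $h\ge0$ and $\varepsilon>0$. On out-forests of height $H$,* MDPCS *has a deterministic $(1/q_h+\varepsilon)$-approximation and* PCMSSC *has a deterministic $(4/q_h+\varepsilon)$-approximation. Both run in time $N^{O(H^{1/(h+1)})}$.*

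**Proof.** Let $\xi>0$ be a small constant. As $T$ grows, $1-(1+x/T)^{-T}$ tends to $1-e^{-x}$ uniformly on $[0,1]$. Some constant $T$ therefore gives $\alpha_{h+1}\ge q_h/(1+\xi)$. Take $t=\lceil(H/\xi)^{1/(h+1)}\rceil$ and $z=t^{h+1}$, so that $H/z\le\xi$ and $z=O(H)$.

Let $w$ be the indicator of $R$. Call Walk$(h+1,\bot,S',\lambda,w)$ for every set $S'$ and every integer $\lambda$ with $d(\bot,S')\le\lambda\le z+H-1$. Return the densest closure found. By Lemmas 2 and 3, its density is at least $q_h\delta_{\mathrm{OPT}}/(1+\xi)^2$.

Each call examines at most $((m+1)(z+H))^t=N^{O(t)}$ splits and makes $tT$ recursive calls for each. The recursion has constant depth, and all weights have polynomial bit length. The time is thus $N^{O(t)}$. Choose $\xi$ small enough and apply Lemma 1. ◀

### 3.2 Polynomial time

The algorithm of [17] adds one to its ratio at every level of the tree. We modify it to add one only when the size of the comparison subtree halves. To keep the running time polynomial, we first reduce the height in the manner of Chekuri, Even and Kortsarz [4].

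The bound $O(\log H)$ can also be obtained by combining Lemma 2 with the recent half-coverage theorem of Belgi and Nutov [2]. The proof below is elementary and gives explicit constants.

▶ **Theorem 5.** *On out-forests of height $H$, there are deterministic polynomial-time algorithms with ratio $8\lceil\log_2 2H\rceil$ for* MDPCS *and $32\lceil\log_2 2H\rceil$ for* PCMSSC.

**Proof.** Lemma 2 with $z=H$ gives a closed sub-family $\mathcal C$ with fewer than $2H$ sets and density at least $\delta_{\mathrm{OPT}}/2$.

**Reducing the height.** Partition the forest into paths by linking each non-leaf to a child with the most descendants. Number each path from the top, starting at $1$. For $j\ge0$, the sets in positions $2^j,\dots,2^{j+1}-1$, if there are any, form a *segment*. This segment has cost $2^{j+1}$ and contains the items of all its sets. We write $c(\cdot)$ for total cost.

The segments are the nodes of a new forest $G'$. All segments of a path have the same parent, namely the segment containing the parent of the path's top set. If that top set is a root, they are all roots. Every root-to-leaf path of $G'$ has at most $\log_2m$ edges.

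A closed set $\mathcal A$ of segments gives a closed sub-family: for each segment, take its path from the top to the end of the segment. This sub-family has at most $c(\mathcal A)$ sets and covers all items of $\mathcal A$.

Conversely, the segments that meet $\mathcal C$ form a closed set with fewer than $2H$ nodes. Their cost is at most $4|\mathcal C|$, since the segments meeting the first $\ell$ positions of a path cost at most $4\ell$. Some component $\mathcal O^*$ of this closed set therefore satisfies
$$\delta:=|\mathrm{cov}(\mathcal O^*,R)|/c(\mathcal O^*)\ \ge\ \delta_{\mathrm{OPT}}/8 .$$
We try all $O(nH)$ possible values of $\delta$, and all roots of $G'$.

**The recursion.** Algorithm 2 returns either $\varnothing$ or a subtree of $G'$ rooted at $v$.

**Algorithm 2** Grow.

```
1: function Grow(v, ρ, X)
2:    if ρ = 0 then return ∅
3:    L ← {v}
4:    for each child u of v do  L ← L ∪ Grow(u, ρ-1, X \ cov(L, X))
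5:    X' ← X \ cov(L, X)
6:    for each child u of v do  B_u ← Grow(u, ρ, X')
7:    return the A among ∅, L and the sets L ∪ B_u that maximizes the score
      ρ·|cov(A, X)| - δ·c(A), preferring a non-empty A in a tie
```

▶ **Claim 6.** *Let $\mathcal O$ be empty, or a subtree rooted at $v$ with fewer than $2^\rho$ nodes. The output of* Grow$(v,\rho,X)$ *has score at least $|\mathrm{cov}(\mathcal O,X)|-\delta c(\mathcal O)$. If $\mathcal O$ is non-empty, some non-empty candidate attains this bound.*

Apply the claim to $\mathcal O^*$, with $X=R$ and $\rho=\lceil\log_22H\rceil$. The output is non-empty and has non-negative score. It therefore yields density at least $\delta/\rho$.

Each call makes two calls per child, so a node at depth $j$ receives at most $2^j\le m$ calls. The time is polynomial, and Lemma 1 gives the bound for PCMSSC. ◀

**Proof of Claim 6.** We use induction from the leaves, with the charging argument of [5, 17]. The case $\mathcal O=\varnothing$, which includes $\rho=0$, is immediate. So is the case where $v$ is a leaf.

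Otherwise, let $\mathcal O_u$ be the part of $\mathcal O$ in the subtree of child $u$, and let $u^*$ maximize $|\mathcal O_u|$. Every other child has $|\mathcal O_u|<2^{\rho-1}$.

Each call in line 4 receives a superset of $X'$. The items that these calls newly cover form disjoint subsets of $X\setminus X'$. Compare the call at $u\ne u^*$ with $\mathcal O_u$, and the call at $u^*$ with $\varnothing$. Summing gives
$$(\rho-1)|X\setminus X'|-\delta\big(c(L)-c(v)\big)\ \ge\ \sum_{u\ne u^*}\big(|\mathrm{cov}(\mathcal O_u,X')|-\delta c(\mathcal O_u)\big).$$
For line 6, induction gives
$$\rho\,|\mathrm{cov}(B_{u^*},X')|-\delta c(B_{u^*})\ \ge\ |\mathrm{cov}(\mathcal O_{u^*},X')|-\delta c(\mathcal O_{u^*}).$$
Add these inequalities, and add $|X\setminus X'|-\delta c(v)$ to both sides. The left-hand side is then at most the score of $L\cup B_{u^*}$. The right-hand side is at least $|\mathrm{cov}(\mathcal O,X)|-\delta c(\mathcal O)$. ◀

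## 4 Hardness of approximation

Our assumption goes back to Stearns and Hunt [20]. We use the form stated by Hajiaghayi and Yun [12, Hypothesis 1.4]. It is weaker than the Exponential Time Hypothesis. As they note, it is compatible with the recently announced subexponential algorithms for 3-SAT.

▶ **Conjecture 7** (Satisfiability Hypothesis). *For every fixed $\kappa\in(0,1)$, no deterministic algorithm decides* 3-SAT *on $s$ clauses in time $2^{O(s^{1-\kappa})}$.*

▶ **Theorem 8.** *Assume Conjecture 7. Fix integers $h,C\ge1$ and reals $\varepsilon>0$ and $0\le\theta<1/h$. On out-forests of height $H$, no deterministic algorithm with running time $2^{O(H^C)}N^{O(H^\theta)}$ approximates* PCMSSC *within $4/q_h-\varepsilon$, or* MDPCS *within $1/q_h-\varepsilon$.*

The proof composes a hard coverage instance with itself to depth $h+1$, in the spirit of Halperin and Krauthgamer [14]. The lower $h$ levels, priced by tangents to the curve $1-e^{-x}$, give the factor $1/q_h$. The top level forces the uncovered fraction to decay no faster than exponentially. Combining copies of different weights, as in [9], turns that decay into the factor $4$.

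We need one external result. A *projection game* has a bipartite graph $(X,Y,E)$, alphabets $\Sigma_X$ and $\Sigma_Y$, and a map $f_e:\Sigma_X\to\Sigma_Y$ for each edge. A labeling satisfies $e=(a,v)$ if $f_e$ sends the label of $a$ to the label of $v$.

▶ **Theorem 9** (Moshkovitz and Raz [19]; see also [18]). *For every fixed $\gamma>0$, a deterministic polynomial-time reduction maps* 3-SAT *formulas with $s$ clauses to projection games on bi-regular graphs of size $s^{1+o(1)}$, with alphabets of constant size. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\gamma$ fraction of the edges.*

The next lemma is Feige's reduction to Maximum Coverage [8], in a form close to that of [18]. We include a proof because we need soundness for sub-families of every size.

▶ **Lemma 10.** *For every fixed $\eta\in(0,1)$, a deterministic polynomial-time reduction maps a formula with $s$ clauses to a set system $(\Omega,\mathcal S)$ and an integer $K$ with $s\le K\le s^{1+o(1)}$. Each element lies in at most $F$ sets, for a constant $F$, and the following hold.*

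1. *If the formula is satisfiable, at most $K$ sets cover $\Omega$.*
2. *Otherwise, every $\mathcal T\subseteq\mathcal S$ covers at most a fraction $1-e^{-|\mathcal T|/K}+\eta$ of $\Omega$.*

**Proof.** Let $x_0=\ln(1/\eta)$. Choose an integer $r\ge2$ such that $(1-1/r)^{rx}\ge e^{-x}-\eta/3$ for all $x\in[0,x_0]$. Let $M=\lceil3rx_0/\eta\rceil$, and apply Theorem 9 with $\gamma=\eta/(3r^2M^2)$. Taking disjoint copies of the game if needed, assume $K:=|X|\ge s$.

An element of $\Omega$ is a tuple $(v,e_1,\dots,e_r,g)$. Here $v\in Y$, each $e_j=(a_j,v)$ is an edge at $v$, with repetition allowed, and $g$ maps $\Sigma_Y$ to $\{1,\dots,r\}$. For $a\in X$ and $\sigma\in\Sigma_X$, the set $S_{a,\sigma}$ contains this element if $a_j=a$ and $g(f_{e_j}(\sigma))=j$ for some $j$. We may take $F=r|\Sigma_X|$.

Given a labeling that satisfies every edge, take the $K$ sets that it names. The element above is covered through the index $j$ that $g$ assigns to the label of $v$.

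Now let the formula be unsatisfiable, and let $|\mathcal T|=xK$. The bound is trivial for $x\ge x_0$, so assume $x<x_0$. Put $\Lambda(a)=\{\sigma:S_{a,\sigma}\in\mathcal T\}$. In a uniformly random element, each $a_j$ is uniform in $X$, so $\mathbf E|\Lambda(a_j)|=x$.

Call $(v,e_1,\dots,e_r)$ *bad* if some $|\Lambda(a_j)|$ exceeds $M$, or if two of the projected lists $f_{e_j}(\Lambda(a_j))$ intersect. The first event has probability at most $rx_0/M\le\eta/3$.

Fix $j\ne j'$. Let $p$ be the probability that $\Lambda(a_j)$ and $\Lambda(a_{j'})$ both have size at most $M$ and their projections intersect. Label each $a$ with a uniform member of $\Lambda(a)$. Independently, let each $v$ pick a uniform incident edge $(a',v)$ and take the projection of a uniform member of $\Lambda(a')$. Use arbitrary labels when a list is empty. This labeling satisfies at least a $p/M^2$ fraction of the edges in expectation, so $p\le M^2\gamma$. Summing over pairs, the tuple is bad with probability at most $2\eta/3$.

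If the tuple is not bad, then the element is uncovered exactly when $g$ avoids one prescribed value on each projected label. This has probability at least $(1-1/r)^{\sum_j|\Lambda(a_j)|}$. By Jensen's inequality, the uncovered fraction is at least $(1-1/r)^{rx}-2\eta/3\ge e^{-x}-\eta$. ◀

**Proof of Theorem 8.** By Lemma 1, it suffices to treat PCMSSC.

**Choosing the parameters.** Let $J$ be a large integer constant, and put
$$\eta=1/J,\qquad \beta=1/(2hC),\qquad k=\lceil s^\beta\rceil .$$
Apply Lemma 10 with error $\eta/2$. If $\mathcal S$ does not cover $\Omega$, the formula is unsatisfiable and we stop.

Round $K$ up to a multiple of $k$, and write $K=kb$. Since $e^{-x}-e^{-x(1+y)}\le y$ for $x,y\ge0$, rounding adds at most $k/s$ to the error. Thus, for large $s$, in the unsatisfiable case every $\mathcal T\subseteq\mathcal S$ covers at most a fraction $\varphi(|\mathcal T|/K)$ of $\Omega$, where
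$$\varphi(x)=1-e^{-x}+\eta .$$

**Nested coverage.** For each $\ell\ge0$ we define a universe $\Omega_\ell$, and a subset $Z(w)\subseteq\Omega_\ell$ for each word $w\in\mathcal S^\ell$. The universe $\Omega_0$ is a single point, which the empty word covers.

For each $\omega\in\Omega$, give the sets $S$ containing $\omega$ distinct indices $j(\omega,S)\in\{1,\dots,F\}$. Let $\Omega_{\ell+1}=\Omega\times(\Omega_\ell)^F$, and define
$$(\omega,u_1,\dots,u_F)\in Z(Sw)\iff \omega\in S\ \text{ and }\ u_{j(\omega,S)}\in Z(w).$$
For fixed $\ell$, the size of $\Omega_\ell$ is polynomial in $s$. By induction, if $\mathcal T$ covers $\Omega$, then the sets $Z(w)$ with $w\in\mathcal T^\ell$ cover $\Omega_\ell$.

For $W\subseteq\mathcal S^\ell$, let $\mu(W)$ be the fraction of $\Omega_\ell$ covered by the sets $Z(w)$ with $w\in W$. For $\ell\ge1$, let $W_S=\{w:Sw\in W\}$. Different sets containing $\omega$ read independent coordinates, so
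$$\mu(W)=\mathbf E_\omega\Big[1-\prod_{S\ni\omega}\big(1-\mu(W_S)\big)\Big].$$
This is the expected fraction of $\Omega$ covered by a random sub-family that includes each $S$ independently with probability $\mu(W_S)$. Since $\varphi$ is concave, in the unsatisfiable case
$$\mu(W)\ \le\ \varphi\Big(\frac1K\sum_{S\in\mathcal S}\mu(W_S)\Big).\tag{1}$$

Let $n_i(W)$ be the number of distinct prefixes of length $i$ among the words of $W$. In particular, $n_0(W)$ is $1$ if $W$ is non-empty and $0$ otherwise.

▶ **Claim 11.** *For each $\ell\ge0$, there are non-negative constants $c_0,\dots,c_\ell$, depending only on $\ell$ and summing to $q_\ell$, with the following property. In the unsatisfiable case, every $W\subseteq\mathcal S^\ell$ satisfies*
$$\mu(W)\ \le\ \sum_{i=0}^{\ell}(c_i+\eta)\,\frac{n_i(W)}{K^i}.$$

**Proof of Claim 11.** For $\ell=0$, take $c_0=1$. Suppose that $c_0,\dots,c_\ell$ work for length $\ell$. Put $a=e^{-q_\ell}$ and $c'_0=q_{\ell+1}-aq_\ell$. The line $c'_0+ax$ is tangent to the concave function $1-e^{-x}$ at $q_\ell$. Hence $\varphi(x)\le c'_0+\eta+ax$ for all $x\ge0$, and $c'_0\ge0$.

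Let $W\subseteq\mathcal S^{\ell+1}$ be non-empty; the empty case is trivial. We have $\sum_Sn_i(W_S)=n_{i+1}(W)$. So (1) and induction give
$$\mu(W)\ \le\ (c'_0+\eta)+a\sum_{i=0}^{\ell}(c_i+\eta)\,\frac{n_{i+1}(W)}{K^{i+1}}.$$
Take $c'_{i+1}=ac_i$ and use $a\le1$. The new constants sum to $c'_0+aq_\ell=q_{\ell+1}$. ◀

**The forest.** Let $c_0,\dots,c_h$ be the constants for $\ell=h$, and put
$$p_i=\lceil Jc_i+1\rceil\,k^{h-i}\quad(0\le i\le h),\qquad L=Jk^{h+1},\qquad \bar q=q_h+\frac{2(h+1)}{J}.$$
A *bundle* is a $b$-tuple of members of $\mathcal S$, with repetition allowed.

For every sequence of bundles $(B_0,\dots,B_i)$ with $0\le i\le h$, create a directed path of $p_i$ sets. If $i=0$, the first set of this path is a root. Otherwise, it is a child of the last set on the path of $(B_0,\dots,B_{i-1})$.

The last set on the path of a full sequence $(B_0,\dots,B_h)$ is the union of $Z(w)$ over all words $w\in B_0\times\dots\times B_h$. Every other set is empty. The result is an out-forest with universe $\Omega_{h+1}$ and height $H=\sum_ip_i=O(k^h)$.

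▶ **Claim 12.** *If the formula is satisfiable, a closed sub-family of at most $\bar qL$ sets covers $\Omega_{h+1}$. Otherwise, every closed sub-family $\mathcal A$ leaves at least a fraction $e^{-|\mathcal A|/L}-\eta$ uncovered.*

**Proof of Claim 12.** In the satisfiable case, pack a cover of $\Omega$ into $k$ bundles. Take the paths of all sequences of these bundles. They form a closed sub-family that covers $\Omega_{h+1}$, and its cardinality is at most
$$\sum_{i=0}^hp_ik^{i+1}\ \le\ k^{h+1}\big(Jq_h+2(h+1)\big)=\bar qL .$$

In the unsatisfiable case, let $r_i$ count the sequences $(B_0,\dots,B_i)$ whose paths lie wholly in $\mathcal A$. Let $W$ be the union of the products $B_0\times\dots\times B_h$ over the full sequences among them. Then $\mathcal A$ covers exactly the fraction $\mu(W)$. Since $\mathcal A$ is closed, $n_{i+1}(W)\le r_ib^{i+1}$. Applying Claim 11 to each $W_S$ gives
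$$\frac1K\sum_S\mu(W_S)\ \le\ \sum_{i=0}^h(c_i+\eta)\frac{n_{i+1}(W)}{K^{i+1}}\ \le\ \sum_{i=0}^h(c_i+\eta)\frac{r_i}{k^{i+1}}\ \le\ \sum_{i=0}^h\frac{p_ir_i}{L}\ \le\ \frac{|\mathcal A|}{L}.$$
One more application of (1) gives $\mu(W)\le\varphi(|\mathcal A|/L)$. ◀

**Weighted copies.** The final instance consists of $J$ copies of this forest, on disjoint universes. In copy $j$, replace each item by $(J!/j)^2$ identical items. We divide all item counts and objective values by $(J!)^2|\Omega_{h+1}|$, so that copy $j$ has total weight $1/j^2$.

**Satisfiable case.** Schedule the covers from Claim 12 in the order $j=1,\dots,J$, and then the remaining sets. Copy $j$ is covered by time $j\bar qL$. The cost is at most
$$\sum_{j=1}^J\frac{j\bar qL}{j^2}\ \le\ \bar qL\,(1+\ln J).\tag{2}$$

**Unsatisfiable case.** Fix a feasible order. For real $t\ge0$, let $V(t)$ be the weight left uncovered by the sets in positions at most $t$. The cost is $\int_0^\infty V(t)\,dt$.

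Let $\nu\in\{1,\dots,J\}$ and $t\le2\nu L$. Suppose that $x_jL$ of these sets belong to copy $j$, so that $\sum_jx_j\le2\nu$. They form a closed sub-family of each copy. By Claim 12,
$$V(t)\ \ge\ \sum_{j=1}^J\frac{e^{-x_j}}{j^2}-2\eta .$$
The inequality $e^y\ge1+y$ gives
$$\frac{e^{-x_j}}{j^2}\ \ge\ \frac{1+2\ln(\nu/j)-x_j}{\nu^2}\quad(j\le\nu),\qquad\quad \frac{e^{-x_j}}{j^2}\ \ge\ \frac1{j^2}-\frac{x_j}{\nu^2}\quad(j>\nu).$$
We also have
$$\sum_{j\le\nu}\ln\frac\nu j\ \ge\ \nu-1-\ln\nu,\qquad\quad \sum_{\nu<j\le J}\frac1{j^2}\ \ge\ \frac1\nu-\frac1{\nu^2}-\frac1J .$$
Combining these bounds, with $\eta=1/J$, we obtain
$$V(t)\ \ge\ \frac2\nu-\frac{3+2\ln\nu}{\nu^2}-\frac3J .$$
Integrate over $2(\nu-1)L\le t\le2\nu L$, and sum over $\nu$. Since $\sum_{\nu\ge1}(3+2\ln\nu)/\nu^2<7$, the cost is at least
$$2L\,(2\ln J-7-3)=L\,(4\ln J-20).\tag{3}$$

As $J$ grows, the ratio of (3) to (2) tends to $4/q_h$. Fix $J$ so that it exceeds $4/q_h-\varepsilon$. An algorithm with ratio $4/q_h-\varepsilon$ then distinguishes the two cases.

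**Running time.** We have $b=K/k\le s^{1-\beta+o(1)}$ and $H=O(s^{\beta h})$. There are polynomially many items and $O(H|\mathcal S|^{b(h+1)})$ sets. Hence $\log N\le s^{1-\beta+o(1)}$, and the instance can be built in time polynomial in $s$ and $N$.

The assumed algorithm would therefore decide the formula in time $2^E$, where
$$E\ \le\ O(s^{\beta hC})+s^{1-\beta+\beta h\theta+o(1)}\ =\ O(s^{1/2})+s^{1-\beta(1-h\theta)+o(1)} .$$
Since $h\theta<1$, this contradicts Conjecture 7. ◀

With $k=K$ and $b=1$, the same reduction takes polynomial time for each fixed $h$. Since $q_h$ tends to zero, it also shows that both problems are NP-hard to approximate within any constant on out-forests of unbounded height.

## 5 Related work

Happach, Hellerstein and Lidbetter [15] extend the factor-$4\alpha$ reduction to a broad class of min-sum ordering problems. The hardness result of [9] shows that this factor is tight at $\alpha=1$. Under Conjecture 7, Theorems 4 and 8 show that it is tight at every $\alpha=1/q_h$, within the corresponding time bounds.

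PCMSSC on out-forests is closely related to latency group Steiner tree, studied by Gupta, Nagarajan and Ravi [11]. Recursive composition with independent randomness in different subtrees comes from the integrality gap of Halperin et al. [13] and the hardness proof of [14] for group Steiner tree. Those results give polylogarithmic bounds in the input size. Our reduction is deterministic, uses unit costs, and tracks the exact gap at each depth.

Chekuri and Pál [6], and later Ghuge and Nagarajan [10], trade running time for ratio by increasing the arity of a greedy recursion. Their ratio grows by one per level. The passage from an approximate oracle of quality $\alpha$ to the guarantee $1-e^{-\alpha}$ is due to [3]. The constant $q_2$ also appears in work on adaptive seeding [1].

Under Gap-ETH, Manurangsi [16] shows that beating $1-1/e$ for Maximum $k$-Coverage needs time $N^{\Omega(k)}$, strengthening a result of Cohen-Addad et al. [7]. This is the closest analogue of our first jump, at $\theta=1$. Merging many small choices into a few large ones, as our bundles do, is standard in that line of work.

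Hajiaghayi and Yun [12] use the Satisfiability Hypothesis to obtain tight time exponents for directed Steiner tree, at polylogarithmic and larger ratios. Belgi and Nutov [2] give a polynomial-time logarithmic approximation for submodular orienteering. Our thresholds concern constant ratios, and we know of no earlier result that determines them.
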